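# EXACT ASYMPTOTIC MEAN INTEGRATED SQUARED ERROR OF ESTIMATORS OF FIXED DEGREE WHEN THE DENSITY OR ITS DERIVATIVE HAS JUMPS

Claude

*Autonomous unpublished manuscript*

## Summary

For a piecewise smooth density whose squared jumps sum to $\delta>0$, van Eeden [12] showed that the best rescaled symmetric probability kernel is the double exponential density. Its mean integrated squared error (MISE) is asymptotic to $\frac12\sqrt{\delta/n}$.

This paper determines how far that constant can be lowered by estimators of a fixed degree $d$, that is, by sums of arbitrary terms each involving at most $d$ observations. The criterion is the supremum over a class of densities of $\limsup\sqrt n\,$MISE. If $\delta$ is known and the number of jumps is unrestricted, the constant cannot be lowered for any $d$. If there is at most one jump, of size at most $D$, the constant $D/2$ is divided by an explicit factor, which is $1$ for $d\le2$, about $4.404$ for $d=3,4$, and asymptotic to $2d$. For at most $k$ jumps with sizes in a compact set, upper and lower bounds are given whose ratio tends to one as $k\to\infty$. Corresponding results hold, at the rate $n^{-3/4}$, for continuous densities whose derivative has jumps.

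*Key words and phrases:* Density estimation, mean integrated squared error, lower bound, nonlinear estimator, Chebyshev polynomial.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ and consider the kernel estimator

$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^n w\Big(\frac{x-X_i}{h}\Big).\tag{1.1}$$

Van Eeden [12] studied (1.1) for piecewise smooth $f$ and a symmetric probability kernel $w$. With the best bandwidth, the MISE is of order $n^{-1/2}$ if $f$ has jumps and of order $n^{-3/4}$ if only $f'$ has jumps. In the first case she also found the optimal kernel. Optimal kernels for the second case were studied by Swanepoel [11] and by Cline and Hart [2]. Cline [1] showed that the kernel of Watson and Leadbetter [13], which is built for each $n$ from the characteristic function of $f$, can be asymptotically better than every kernel of fixed shape.

These estimators are all linear. Donoho, Johnstone, Kerkyacharian and Picard [4] proved that linear estimators can have a suboptimal minimax rate over classes of inhomogeneous smoothness. Hall and Patil [6] showed that finitely many jumps need not slow down a thresholded wavelet estimator. So van Eeden's constant can be a lower bound only for a restricted family of estimators, and one may ask how much nonlinearity is needed to beat it.

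In this paper nonlinearity is measured by degree, as in Hoeffding's [7] theory of $U$-statistics and in the work of Schramm and Wein [9] on high-dimensional recovery. The degree $d$ is arbitrary but does not grow with $n$. As in [12], the density is held fixed while $n\to\infty$, so the lower bounds are stronger than the corresponding minimax bounds.

It will be shown that, over all piecewise smooth densities with a given $\delta$, van Eeden's estimator is asymptotically optimal, constant included, among estimators of any fixed degree. In particular, the gain found in [1] cannot be obtained throughout this class by one sequence of kernels. A gain is possible when the number and sizes of the jumps are bounded. It is found exactly for one jump, and asymptotically as the bound on the number of jumps grows. To my knowledge, exact constants for these nonlinear families have not been published before.

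The conditions, with two lemmas and some examples, are in Section 2. Section 3 states the results and Section 4 proves them.

## 2. The conditions on $f_n$ and $f$

The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function and the Hilbert–Schmidt norm of an operator, and $\mathrm{MISE}(f_n,f)=\mathcal E_f\|f_n-f\|^2$. Let $d\ge1$ be an integer. The estimators will be required to satisfy

**Condition A.** For each $n$,

$$f_n(x)=\sum_{U\subset\{1,\dots,n\},\ |U|\le d}K_{n,U}(x;X_i,\ i\in U),\tag{2.1}$$

where the $K_{n,U}$ are measurable and $\mathcal E_f\|K_{n,U}\|^2<\infty$ for every $f$ in the class under consideration.

No positivity, symmetry or translation invariance is assumed. For the density we use van Eeden's condition, in the following form.

**Condition B.** Finitely many points divide the line into open intervals on each of which $f$ and $f'$ are absolutely continuous. The piecewise derivatives $f'$ and $f''$ are integrable, and $f''$ is bounded and continuous almost everywhere.

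Under Condition B, $f$ and $f'$ are bounded and have one-sided limits, and $f'$ and $f''$ are square integrable.

The two non-smooth cases of [12] are indexed by $r\in\{1,2\}$. Let $\mathcal F_1$ be the class of densities satisfying Condition B, and let $\mathcal F_2$ consist of its continuous members. The *jumps* of $f\in\mathcal F_r$ will always mean those of $f^{(r-1)}$. Denote their locations by $z_i$ and put

$$\varepsilon_i=f^{(r-1)}(z_i+)-f^{(r-1)}(z_i-),\qquad \sigma(f)=\Big(\sum_i\varepsilon_i^2\Big)^{1/2}.$$

Thus $\sigma^2(f)$ is van Eeden's $\delta$ if $r=1$ and her $\Delta$ if $r=2$. Further let

$$\gamma=1-\frac1{2r},\qquad c_r=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{dt}{1+t^{2r}},$$

so that $c_1=1/2$ and $c_2=1/(2\sqrt2)$.

From now on $w$ is the kernel with Fourier transform $(1+t^{2r})^{-1}$; compare [13] and [2]. For $r=1$ it is $\frac12e^{-|x|}$. For $r=2$ it is Silverman's [10] kernel $\frac12e^{-|x|/\sqrt2}\sin(|x|/\sqrt2+\pi/4)$, which takes some negative values.

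The first lemma is a form of the classical bound on a variance by the derivative of the mean. See [7], and [3] for other uses of such bounds.

**LEMMA 2.1.** *Suppose that Condition A holds at $f$, and that $f\ge\lambda>0$ on a bounded interval $I$. Let $B_f=\mathcal E_ff_n-f$. There is an operator $G_f:L^2(I)\to L^2(\mathbb R)$ with the following properties.*

(a) $\mathrm{MISE}(f_n,f)\ge\|B_f\|^2+(\lambda/n)\|G_f\|^2$.

(b) *Let $u_1,\dots,u_k$ be bounded, vanish outside $I$ and have integral zero. Along the family $f+\sum\varepsilon_iu_i$, $B$ and $G$ are polynomials in $\varepsilon$ of degrees at most $d$ and $d-1$, and $\partial B/\partial\varepsilon_i=Gu_i-u_i$.*

PROOF. We have $\mathcal E_ff_n=\sum_U\int K_{n,U}\prod_{j\in U}f(y_j)\,dy_U$. Let $G_f$ vanish on constants, and for $u\in L^2(I)$ with integral zero put

$$G_fu=\sum_U\sum_{i\in U}\int K_{n,U}\;u(y_i)\prod_{j\in U\setminus\{i\}}f(y_j)\,dy_U.$$

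Every member of the family in (b) is bounded in absolute value by a multiple of $f$. Both formulas therefore make sense for all real $\varepsilon$, and they give (b).

Let $k_i(y)=\mathcal E_f(f_n\mid X_i=y)-\mathcal E_ff_n$. Then $G_fu=\int\sum_ik_i(y)u(y)\,dy$ when $\int u=0$. The $k_i(X_i)$ are projections of $f_n-\mathcal E_ff_n$ on mutually orthogonal subspaces. Hence

$$\mathcal E_f\|f_n-\mathcal E_ff_n\|^2\ge\sum_i\int\|k_i(y)\|^2f(y)\,dy\ge\frac\lambda n\int_I\Big\|\sum_ik_i(y)\Big\|^2dy\ge\frac\lambda n\|G_f\|^2,$$

which proves (a). ∎

The second lemma records the known behaviour of (1.1) in the form needed later.

**LEMMA 2.2.** *Let $V=(-1)^rw^{(r)}$. Then $\|w\|^2=\gamma c_r$ and $\|V\|^2=(1-\gamma)c_r$. For $f\in\mathcal F_r$,*

$$f(x)-\mathcal E\hat f_h(x)=\sum_i\varepsilon_ih^{r-1}V\Big(\frac{x-z_i}h\Big)+g_h(x),\qquad\|g_h\|=O(h^r).\tag{2.2}$$

*If $h=Kn^{-1/(2r)}$ with $K>0$, then*

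$$n^\gamma\,\mathrm{MISE}(\hat f_h,f)\to c_r\{\gamma/K+(1-\gamma)K^{2r-1}\sigma^2(f)\}.\tag{2.3}$$

PROOF. Differentiating $(2\pi)^{-1}\int(1+st^{2r})^{-1}dt=c_rs^{-1/(2r)}$ at $s=1$ gives $\|V\|^2$, by Plancherel's theorem. The same theorem gives $\|w\|^2+\|V\|^2=c_r$.

The distributional derivative $f^{(r)}$ consists of masses $\varepsilon_i$ at the $z_i$ and a function $g\in L^2$. Fourier transformation shows that $f-\mathcal E\hat f_h=h^{r-1}V(\cdot/h)*f^{(r)}$. This is (2.2), with $\|g_h\|\le h^r\|g\|\int|V|$. Finally, $V$ decreases exponentially and the integrated variance is $\|w\|^2/(nh)+O(1/n)$, so (2.3) follows. ∎

Here are some examples concerning Condition A.

1. Degree one includes kernel estimators with any signed kernel depending on $n$. It also includes boundary kernels, non-random variable bandwidths, histograms and linear series estimators.
2. Any square integrable procedure, averaged over subsamples of size $d$, has degree at most $d$. The procedure may depend on $n$.
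3. A polynomial of degree $d$ in any number of linear statistics has degree at most $d$, provided its terms are square integrable. The statistics and the coefficients may depend on $x$ and $n$.
4. Thresholded and cross-validated estimators do not in general have bounded degree, and the results below do not apply to them.

## 3. The main results

For a class $\mathcal C\subset\mathcal F_r$ let

$$M_d(\mathcal C)=\inf_{(f_n)}\ \sup_{f\in\mathcal C}\ \limsup_{n\to\infty}\ n^\gamma\,\mathrm{MISE}(f_n,f),$$

where the infimum is over all sequences satisfying Condition A. The sequence may depend on $\mathcal C$.

Van Eeden's optimal bandwidth depends on $f$ only through $\sigma(f)$. The first theorem gives every competing estimator the same information.

**THEOREM 3.1.** *For $r\in\{1,2\}$, every $d\ge1$ and every $D>0$,*

$$M_d(\{f\in\mathcal F_r:\sigma(f)=D\})=c_rD^{1/r}.$$

*The infimum is attained by (1.1) with $h=(nD^2)^{-1/(2r)}$.*

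In the notation of [12], the value is $\sqrt\delta/2$ for $r=1$ and $\Delta^{1/4}/(2\sqrt2)$ for $r=2$. The least favourable densities have many small jumps, to each of which an estimator of fixed degree must respond almost linearly.

Now suppose that the number of jumps is bounded. For a non-empty compact set $S\subset\mathbb R$, let $\mathcal F_r(k,S)$ consist of the $f\in\mathcal F_r$ that have at most $k$ jumps, all with $\varepsilon_i\in S$. Let $m$ be the largest even integer not exceeding $d-1$, and put

$$\kappa_{r,d}=\max_{0\le\beta\le1}\Big(\frac{1-\beta^2}{\gamma}\Big)^{\gamma}\Big(\frac{(m+\beta)^2}{1-\gamma}\Big)^{1-\gamma}.\tag{3.1}$$

The maximum is attained at the positive root of $2r\beta^2+(2r-1)m\beta=1$.

**THEOREM 3.2.** *For $r\in\{1,2\}$, every $d\ge1$ and every $D>0$,*

$$M_d(\mathcal F_r(1,[-D,D]))=\frac{c_rD^{1/r}}{\kappa_{r,d}},$$

*and the infimum is attained.*

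Table 1 lists the factor gained over the kernel estimator. Quadratic terms gain nothing on this class. As $d\to\infty$, $\kappa_{1,d}\sim2d$ and $\kappa_{2,d}\sim4\cdot3^{-3/4}\sqrt d$.

Table 1. The factor $\kappa_{r,d}$

| $d$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 9, 10 |
|---|---|---|---|---|---|
| one jump in $f$ | 1 | 4.404 | 8.233 | 12.161 | 16.123 |
| one jump in $f'$ | 1 | 2.529 | 3.527 | 4.308 | 4.970 |

For several jumps, define

$$t_d(S)=\inf\Big\{\max_{s\in S}|q(s)|:\ q\text{ a polynomial},\ \deg q\le d,\ q(0)=0,\ q'(0)=1\Big\}$$

and

$$\xi_{r,k}=\max\Big\{\sum_{j=1}^k\omega_{j-1}^\gamma(j\omega_j)^{1-\gamma}:\ \omega_j\ge0,\ \sum_{j=0}^k\omega_j=1\Big\}.$$

**THEOREM 3.3.** *For $r\in\{1,2\}$, all $d,k\ge1$ and every non-empty compact $S$,*

$$c_r\,\xi_{r,k}\,t_d(S)^{1/r}\ \le\ M_d(\mathcal F_r(k,S))\ \le\ c_r\,k^{1/(2r)}\,t_d(S)^{1/r}.$$

*As $k\to\infty$, $\xi_{r,k}/k^{1/(2r)}\to1$. Moreover, $2\xi_{1,k}$ is the largest zero of the Hermite polynomial of degree $k+1$ for the weight $e^{-x^2/2}$.*

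Chebyshev's alternation argument gives the classical values

$$t_d([-D,D])=\frac D{m+1},\qquad t_d([0,D])=\frac Dd\tan\frac\pi{4d}.$$

For many jumps in $f$, the factor gained over linear estimators therefore tends to the largest odd integer not exceeding $d$ if $S=[-D,D]$. If all jumps are known to be upward, it tends to $d\cot(\pi/(4d))$, which is of order $d^2$. The exact value of $M_d$ for a fixed $k\ge2$ is not determined here.

## 4. Proofs of the theorems in Section 3

Three lemmas are needed. The first extends van Eeden's optimality argument from kernels to arbitrary linear operators, and allows a set of jump locations to be discarded. It rests on the familiar fact that the average risk of a linear rule depends only on second moments (see [5]).

Fix $0<\eta<1/4$ and let $P$ be the uniform distribution on $\Theta=[\eta,1-\eta]$. Choose $\chi\in C^\infty$ with support in $(0,1)$, with $0\le\chi\le1$ and with $\chi=1$ on $\Theta$. Let

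$$e_j(x)=e^{2\pi ijx},\qquad \zeta=\sum_{j\ne0}(2\pi ij)^{-r}e_j.$$

The function $\zeta$ is piecewise polynomial, its oscillation is at most one, and $\zeta^{(r-1)}$ jumps by $+1$ at the integers. For $0\le\theta\le1$ put

$$\varphi_\theta=\chi\,\zeta(\cdot-\theta),\qquad\psi_\theta=\varphi_\theta-R\varphi_\theta,\qquad\text{where }Ru=\chi\,\frac{\int u}{\int\chi}.$$

For an interval $I$ with left end point $x_0$ and length $|I|\le1$, let

$$\psi^I_\theta(x)=|I|^{r-1}\psi_\theta((x-x_0)/|I|).$$

This function vanishes outside $I$, has integral zero and is bounded by one in absolute value. For $\theta\in\Theta$ it is smooth except at one point, where its $(r-1)$th derivative jumps by exactly $+1$. It is continuous if $r=2$.

**LEMMA 4.1.** *Let $G$ be a Hilbert–Schmidt operator on $L^2(I)$, let $v\in L^2(I)$ and $\alpha,\nu\ge0$, and let $E\subset\Theta$ be measurable. Then*

$$\begin{aligned}&\int_E\{\alpha\|G\|^2+\nu\|\psi^I_\theta-G\psi^I_\theta-v\|^2\}\,dP\\&\qquad\ge\{c_r-4(2\eta+1-P(E))^{1-\gamma}\}(\alpha|I|)^\gamma\nu^{1-\gamma}-10\alpha.\end{aligned}\tag{4.1}$$

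*The inequality also holds for $E\subset\Theta^N$, with $P$ the product measure, if $\theta$ is one coordinate and $G$ and $v$ are measurable functions of the other coordinates.*

PROOF. The last statement follows by applying (4.1) to the sections of $E$ and using the concavity of $x^{1-\gamma}$.

The case $\alpha\nu=0$ is trivial. The unitary rescaling of $L^2(I)$ onto $L^2[0,1]$ takes $\psi^I_\theta$ to $|I|^{r-1/2}\psi_\theta$. After dividing by $\nu|I|^{2r-1}$, we may thus assume that $I=[0,1]$, $\nu=1$ and $\alpha>0$.

For a family $u=(u_\theta)$ and a set $F\subset[0,1]$ let

$$\Lambda(u,F)=\min_G\Big\{\alpha\|G\|^2+\int_F\|u_\theta-Gu_\theta\|^2d\theta\Big\}.$$

Put $\Gamma=\int_Fu_\theta\otimes u_\theta\,d\theta$. Completing the square shows that the minimizer is $\Gamma(\alpha+\Gamma)^{-1}$, and that $\Lambda(u,F)=\alpha\operatorname{tr}\Gamma(\alpha+\Gamma)^{-1}$. For positive operators we have $(\alpha+\Gamma_1+\Gamma_2)^{-1}\le(\alpha+\Gamma_i)^{-1}$, $i=1,2$. Hence

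$$\Lambda(\psi,[0,1])\le\Lambda(\psi,E)+\Lambda(\psi,[0,1]\setminus E).\tag{4.2}$$

We first bound the left side from below. For any $G$, Parseval's identity in $\theta$ and the inequality $|\chi|\le1$ give

$$\int_0^1\|\varphi_\theta-G\varphi_\theta\|^2d\theta=\sum_{j\ne0}\frac{\|\chi e_j-G(\chi e_j)\|^2}{(2\pi j)^{2r}},\qquad\|G\|^2\ge\sum_j\|G(\chi e_j)\|^2.$$

Minimizing term by term and comparing the sum with an integral, we obtain

$$\Lambda(\varphi,[0,1])\ge\|\chi\|^2\sum_{j\ne0}\frac\alpha{1+\alpha(2\pi j)^{2r}}\ge(1-2\eta)c_r\alpha^\gamma-2\alpha.\tag{4.3}$$

Let $G_0$ be the minimizer for $\Lambda(\psi,[0,1])$. It vanishes on constants and satisfies $0\le G_0\le1$. The operator $G_1=G_0+(1-G_0)R$ satisfies $(1-G_1)\varphi_\theta=(1-G_0)\psi_\theta$. It agrees with $G_0$ on functions of integral zero, and it maps the constant one to a function of norm at most $1/\int\chi\le2$. Therefore

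$$\Lambda(\psi,[0,1])\ge\Lambda(\varphi,[0,1])-4\alpha.\tag{4.4}$$

Next let $x=1-P(E)$ and $y=2\eta+x$. The set $[0,1]\setminus E$ has Lebesgue measure at most $y$. The squared distance from $\psi_\theta$ to the span of $\{\chi e_j:|j|\le L\}$ is at most $L^{1-2r}$. Using the projection on this span, with $L=\lceil(y/\alpha)^{1/(2r)}\rceil$, gives

$$\Lambda(\psi,[0,1]\setminus E)\le\alpha(2L+1)+yL^{1-2r}\le3y^{1-\gamma}\alpha^\gamma+3\alpha.\tag{4.5}$$

Finally take the given $G$ and $v$. Let $\Pi$ be the orthogonal projection on the span of $v$, and put $G_2=\Pi+(1-\Pi)G$. Then $\|G_2\|^2\le1+\|G\|^2$ and $\|\psi_\theta-G_2\psi_\theta\|\le\|\psi_\theta-G\psi_\theta-v\|$. Since $dP\ge d\theta$ on $\Theta$, the left side of (4.1) is at least $(1-x)\{\Lambda(\psi,E)-\alpha\}$. By (4.2)–(4.5) this is at least

$$\{c_r-c_ry-3y^{1-\gamma}\}\alpha^\gamma-10\alpha.$$

As $c_r\le1/2$ and $y\le3/2$, we have $c_ry\le y^{1-\gamma}$, and (4.1) follows. ∎

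The next lemma is an inequality of Bernstein's type, proved by the classical comparison of zeros. Its scalar case with $p(0)=1$ is closely related to the bound on the imaginary stability interval of Runge–Kutta methods; see Kinnmark and Gray [8].

**LEMMA 4.2.** *Let $p$ and $q$ be polynomials with values in real Hilbert spaces, of degrees at most $d-1$ and $d$. If $\|p\|^2+\|q\|^2\le1$ on $[-1,1]$, then*

$$\|q'(0)\|\le m+(1-\|p(0)\|^2)^{1/2}.$$

PROOF. By taking inner products with suitable unit vectors, we may assume that $p$ and $q$ are real, with $p(0)\ge0$ and $q'(0)\ge0$. By averaging $(p(x),q(x))$ and $(p(-x),-q(-x))$, we may also assume that $p$ is even and $q$ is odd. Their degrees are then at most $m$ and $m+1$.

For $\tau\ge0$, the odd polynomial $Q(x)=q(x)+\tau xp(x)$ satisfies $|Q(x)|\le(1+\tau^2x^2)^{1/2}$ on $[-1,1]$. Since $m$ is even, the formula

$$T(\sin\phi)=\operatorname{Im}\{(\cos\phi+i\sqrt{1+\tau^2}\,\sin\phi)e^{im\phi}\}$$

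defines an odd polynomial $T$ of degree at most $m+1$, with $T'(0)=m+\sqrt{1+\tau^2}$. The number in braces has modulus $(1+\tau^2\sin^2\phi)^{1/2}$. Its argument increases from $0$ to $(m+1)\pi/2$ as $\phi$ runs over $[0,\pi/2]$. So $T(x)=\pm(1+\tau^2x^2)^{1/2}$, with alternating signs, at $m/2+1$ points of $(0,1]$.

Suppose that $Q'(0)>T'(0)$. Then $T-\{T'(0)/Q'(0)\}Q$ has the sign of $T$ at these points. It thus has at least $m/2$ positive zeros, $m/2$ negative zeros and a triple zero at the origin. This is impossible for a non-zero polynomial of degree at most $m+1$. Hence $q'(0)\le m+\sqrt{1+\tau^2}-\tau p(0)$. Taking the infimum over $\tau$ proves the lemma. ∎

The third lemma supplies the nonlinear estimators.

**LEMMA 4.3.** *Let $K>0$. Let $p$ be an even real polynomial of degree at most $d-1$ with $p(0)=1$. Let $q$ be a real polynomial of degree at most $d$ with $q(0)=0$ and $q'(0)=1$. There is a sequence $(f_n)$ satisfying Condition A for which*

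$$n^\gamma\,\mathrm{MISE}(f_n,f)\to c_r\Big\{\frac\gamma K\,p(\sigma(f))^2+(1-\gamma)K^{2r-1}\sum_iq(\varepsilon_i)^2\Big\}\tag{4.6}$$

*for every $f\in\mathcal F_r$ with at most one jump. If $p\equiv1$, then (4.6) holds for every $f\in\mathcal F_r$.*

PROOF. Only large $n$ need be considered. Set aside $n_0=\lceil n/\log n\rceil$ observations. From the others compute three estimators (1.1), with bandwidths

$$h_1=h_2\log n,\qquad h_2=Kn^{-1/(2r)},\qquad h_3=h_2/\log n.$$

Let $b=n^{-1/20}$, and let $\Phi\in C^\infty$ have support in $[-1,1]$ and $\Phi(0)=1$. From the observations set aside compute

$$J(x)=\frac{(-1)^r}{n_0b^r}\sum_{i\le n_0}\Phi^{(r)}\Big(\frac{X_i-x}b\Big),\qquad Z=\frac{\|J\|^2}{b\|\Phi\|^2}.$$

Write $p(s)=p_0(s^2)$ and $q(s)=sq_0(s)$, and define

$$W_1=1-p_0(Z-J^2),\qquad W_3=1-q_0(J),\qquad W_2=1-W_1-W_3,$$

$$f_n=W_1\hat f_{h_1}+W_2\hat f_{h_2}+W_3\hat f_{h_3}.$$

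For fixed $n$, each weight is a sum of bounded terms involving at most $d-1$ observations. So Condition A holds.

*The weights.* With $g$ as in the proof of Lemma 2.2,

$$J(x)=\sum_i\varepsilon_i\Phi\Big(\frac{z_i-x}b\Big)+\int\Phi\Big(\frac{y-x}b\Big)g(y)\,dy+\{J(x)-\mathcal EJ(x)\}.$$

The integral is $O(b^{1/2})$ uniformly in $x$, and its $L^2$ norm is $O(b)$. The last term is an average of independent centred terms which are $O(b^{-2})$, both pointwise and in $L^2$ norm. We apply the Marcinkiewicz–Zygmund inequality, which also holds in Hilbert space. In every moment norm, the value of the last term at $x$ and its $L^2$ norm are then $O(b^{-2}n_0^{-1/2})=O(b)$.

Let $N_i=\{x:|x-z_i|\le b^2\}$ and $F=\{x:|x-z_i|\ge b\text{ for all }i\}$. In every moment norm, and uniformly in $x$,

$$J=\varepsilon_i+O(b^{1/2})\ \text{on }N_i,\qquad J=O(b^{1/2})\ \text{on }F,\qquad J=O(1)\ \text{everywhere}.$$

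If there is at most one jump, then also $Z=\sigma^2(f)+O(b^{1/2})$. If $p\equiv1$, then $Z$ is not used. In both cases the weights are uniformly bounded in mean square. Up to errors of root mean square $O(b^{1/2})$,

$$(W_1,W_2,W_3)=\begin{cases}\big(0,\ q_0(\varepsilon_i),\ 1-q_0(\varepsilon_i)\big)&\text{on }N_i,\\ \big(1-p(\sigma(f)),\ p(\sigma(f)),\ 0\big)&\text{on }F.\end{cases}\tag{4.7}$$

*The error.* We have $f_n-f=\sum_jW_j(\hat f_{h_j}-f)$, and the weights are independent of the $\hat f_{h_j}$. Call a term negligible if its expected squared $L^2$ norm is $o(n^{-\gamma})$. Each $\hat f_{h_j}$ has MISE of order at most $n^{-\gamma}\log^3n$. So the errors in (4.7) have a negligible effect.

The pointwise variances of the $\hat f_{h_j}$ are $O(n^{-\gamma}\log n)$, and the complement of $F$ has measure $O(b)$. Their random parts are therefore negligible outside $F$.

Each ratio $b^2/h_j$ grows at least as a power of $n$, and $V$ decreases exponentially. By (2.2), the biases are negligible outside $\bigcup N_i$, and on $N_i$ only the $i$th term of (2.2) matters.

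Finally, the random part of $\hat f_{h_1}$ and the bias of $\hat f_{h_3}$ are negligible on the whole line. What remains is $p(\sigma(f))(\hat f_{h_2}-\mathcal E\hat f_{h_2})$ on $F$, and $-q(\varepsilon_i)h_2^{r-1}V((x-z_i)/h_2)$ on each $N_i$. The values of $\|w\|^2$ and $\|V\|^2$ now give (4.6). ∎

The three lower bounds share the following setting. Fix a sequence $(f_n)$ satisfying Condition A. We may assume that the supremum in the definition of $M_d$ is finite for this sequence. Let $\rho$ be any strictly larger number and put $\rho_n=\rho n^{-\gamma}$. Take $\eta$ so small that

$$c(\eta)=\{c_r-4(2\eta)^{1-\gamma}\}(1-\eta)^\gamma>0,$$

and note that $c(\eta)\to c_r$ as $\eta\to0$.

Choose $0<\ell\le1$ with $D\ell<\eta$, and put $I=[0,\ell]$ and $\lambda=(1-\eta)/\ell$. Since $(\lambda+D)\ell<1$, there is a smooth, compactly supported density $f_0$ equal to $\lambda+D$ on $I$. Divide $I$ into equal cells $I_i$ and write $\psi_i=\psi^{I_i}_{\theta_i}$, with $\theta_i\in\Theta$. If all $|\varepsilon_i|\le D$, then

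$$f_0+\sum_i\varepsilon_i\psi_i\tag{4.8}$$

belongs to $\mathcal F_r$ and is at least $\lambda$ on $I$. Its jumps are the non-zero $\varepsilon_i$. For an operator $G$ let $G^{(i)}=1_{I_i}G1_{I_i}$, so that $\sum_i\|G^{(i)}\|^2\le\|G\|^2$.

We shall use the following observation. Suppose that $Y_n(\theta,\varepsilon)\ge0$ are polynomials in $\varepsilon$ of bounded degree, measurable in $\theta$. Suppose also that $\limsup_nY_n(\theta,\varepsilon)\le\rho'<\rho$ for all $\theta$ and all $\varepsilon$ in the ball $|\varepsilon|\le D$. Then

$$P\Big\{\theta:\max_{|\varepsilon|\le D}Y_n(\theta,\varepsilon)\le\rho\Big\}\to1.\tag{4.9}$$

Indeed, for fixed $\theta$, interpolation shows that the coefficients are bounded in $n$. The polynomials are thus equicontinuous on the ball, and the upper limit of their maxima is at most $\rho'$. Dominated convergence gives (4.9).

**PROOF OF THEOREM 3.1.** The upper bound is (2.3) with $K=D^{-1/r}$.

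For the lower bound use $k+1$ cells $I_0,\dots,I_k$, with $\theta_0=1/2$ and $\theta=(\theta_1,\dots,\theta_k)\in\Theta^k$. For $\varepsilon\in\mathbb R^k$ with $|\varepsilon|\le D$, consider the two densities (4.8) with

$$\varepsilon_0=\pm(D^2-|\varepsilon|^2)^{1/2}.$$

Both have $\sigma(f)=D$. Let $B(\varepsilon)$ and $G(\varepsilon)$ be the averages of $B_f$ and $G_f$ over the two signs. Odd powers of $\varepsilon_0$ cancel, so these are polynomials in $\varepsilon$ of degree at most $d$. By Lemma 2.1(a), convexity and (4.9), there are sets $E_n\subset\Theta^k$ with $P(E_n)\to1$ on which

$$\|B(\varepsilon)\|^2+\frac\lambda n\|G(\varepsilon)\|^2\le\rho_n\qquad\text{for all }|\varepsilon|\le D.\tag{4.10}$$

Fix $\theta\in E_n$. Put $a=(1-\eta)D/\sqrt k$, with $k$ so large that $a\le1$. Let $\operatorname{Av}$ denote the average over $\varepsilon\in\{-a,a\}^k$. Let $\varepsilon^{i,t}$ be $\varepsilon$ with its $i$th coordinate replaced by $t$, and put

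$$B_i^-=\tfrac12\{B(\varepsilon^{i,a})-B(\varepsilon^{i,-a})\},\qquad G_i^+=\tfrac12\{G(\varepsilon^{i,a})+G(\varepsilon^{i,-a})\}.$$

Convexity, the disjointness of the cells and (4.10) give

$$\sum_{i=1}^k\operatorname{Av}\Big\{\|1_{I_i}B_i^-\|^2+\frac\lambda n\|(G_i^+)^{(i)}\|^2\Big\}\le\rho_n.\tag{4.11}$$

Below, $C$ denotes constants depending only on $d$, $\eta$ and $D$. The point $\varepsilon^{i,t}$ lies in the ball for $|t|\le\eta D$. By (4.10) and interpolation, all coefficients of $B(\varepsilon^{i,t})$ and $\sqrt{\lambda/n}\,G(\varepsilon^{i,t})$, as polynomials in $t$, have norm at most $C\sqrt{\rho_n}$.

The derivative of $\varepsilon_0^2$ with respect to $t$ vanishes at $t=0$. So, by Lemma 2.1(b), the linear coefficient of $B(\varepsilon^{i,t})$ is $H_i\psi_i-\psi_i$, where $H_i=G(\varepsilon^{i,0})$. Hence

$$\|B_i^--a(H_i\psi_i-\psi_i)\|\le Ca^3\sqrt{\rho_n},\qquad\sqrt{\lambda/n}\,\|G_i^+-H_i\|\le Ca^2\sqrt{\rho_n}.$$

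Since $a^2\sqrt k\le D^2/\sqrt k$, Minkowski's inequality and (4.11) yield

$$\sum_{i=1}^k\operatorname{Av}\Big\{\frac\lambda n\|H_i^{(i)}\|^2+a^2\|\psi_i-H_i^{(i)}\psi_i\|^2\Big\}\le\rho_n\Big(1+\frac C{\sqrt k}\Big)^2.$$

The operator $H_i$ does not depend on $\theta_i$. Integrate over $E_n$ and apply Lemma 4.1 to each term, with $\alpha=\lambda/n$, $\nu=a^2$, $v=0$ and cell length $\ell/(k+1)$. Multiplying by $n^\gamma$ and letting $n\to\infty$, we find

$$\rho\Big(1+\frac C{\sqrt k}\Big)^2\ge c(\eta)\Big(\frac k{k+1}\Big)^\gamma\{(1-\eta)D\}^{1/r}.$$

Letting $k\to\infty$ and then $\eta\to0$ gives $\rho\ge c_rD^{1/r}$. ∎

**PROOF OF THEOREM 3.2.** For the lower bound use the single cell $I$ and the densities $f=f_0+\varepsilon\psi_\theta^I$, $|\varepsilon|\le D$. By Lemma 2.1 and (4.9), there are sets $E_n\subset\Theta$ with $P(E_n)\to1$ on which

$$\|B_f\|^2+\frac\lambda n\|G_f\|^2\le\rho_n\qquad\text{for all }|\varepsilon|\le D.$$

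The operator $G=G_{f_0}$ does not depend on $\theta$. For large $n$, define $\beta_n\in[0,1]$ by $(\lambda/n)\|G\|^2=\rho_n(1-\beta_n^2)$. Apply Lemma 4.2 to $\sqrt{\lambda/(n\rho_n)}\,G_f$ and $B_f/\sqrt{\rho_n}$, as polynomials in $\varepsilon/D$. This gives

$$D^2\|\psi_\theta^I-G\psi_\theta^I\|^2\le\rho_n(m+\beta_n)^2,\qquad\theta\in E_n.$$

Pass to a subsequence along which $\beta_n\to\beta$. For each $t>0$, Lemma 4.1 with $\alpha=t\lambda/n$, $\nu=D^2$ and $v=0$ gives, in the limit,

$$\rho\{t^{1-\gamma}(1-\beta^2)+t^{-\gamma}(m+\beta)^2\}\ge c(\eta)D^{1/r}.$$

For $x,y\ge0$,

$$\inf_{t>0}\,(t^{1-\gamma}x+t^{-\gamma}y)=\Big(\frac x\gamma\Big)^\gamma\Big(\frac y{1-\gamma}\Big)^{1-\gamma}.$$

Hence $\rho\,\kappa_{r,d}\ge c(\eta)D^{1/r}$. Letting $\eta\to0$ proves the lower bound.

For the upper bound let $\beta\in(0,1)$ be the maximizer in (3.1), and define

$$p(D\sin\phi)=\cos m\phi,\qquad q(D\sin\phi)=\frac D{m+\beta}(\cos\phi\sin m\phi+\beta\sin\phi\cos m\phi).$$

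Since $m$ is even, $p$ and $q$ are polynomials satisfying the assumptions of Lemma 4.3. By Schwarz's inequality, for $s=D\sin\phi$,

$$(1-\beta^2)p(s)^2+\frac{(m+\beta)^2}{D^2}q(s)^2\le(1-\beta^2)\cos^2m\phi+\sin^2m\phi+\beta^2\cos^2m\phi=1.$$

Choose $K$ so that the two numbers

$$\frac{c_r\gamma}{K(1-\beta^2)}\qquad\text{and}\qquad\frac{c_r(1-\gamma)K^{2r-1}D^2}{(m+\beta)^2}$$

are equal. Throughout $\mathcal F_r(1,[-D,D])$, the limit (4.6) is then at most their common value. This value equals their geometric mean with weights $\gamma$ and $1-\gamma$, which is $c_rD^{1/r}/\kappa_{r,d}$. ∎

**PROOF OF THEOREM 3.3.** Write $t=t_d(S)$. For $t'>t$, choose an admissible $q$ with $\max_S|q|\le t'$. Apply Lemma 4.3 with $p\equiv1$ and $K=(kt'^2)^{-1/(2r)}$, and let $t'\downarrow t$. This gives the upper bound.

For the lower bound assume $t>0$, and take $D=\max_{s\in S}|s|$. The vector $(t,0,\dots,0)\in\mathbb R^d$ lies in the convex hull of the points $\pm(s,s^2,\dots,s^d)$, $s\in S$. Otherwise a separating hyperplane would give a polynomial $q$ of degree at most $d$ with $q(0)=0$ and $tq'(0)>\max_S|q|$, contrary to the definition of $t$.

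There are thus finitely many points $s_l\in S$, probabilities $\pi_l$ and signs $\iota_l$ such that

$$tq'(0)=\sum_l\pi_l\iota_l\{q(s_l)-q(0)\}$$

for every polynomial $q$ of degree at most $d$, including those with values in a Hilbert space. With $\bar\iota=\sum\pi_l\iota_l$, convexity gives

$$\sum_l\pi_l\|q(s_l)\|^2\ge\|tq'(0)+\bar\iota q(0)\|^2.\tag{4.12}$$

Use $N>k$ cells and $\theta\in\Theta^N$. A *configuration of order $j$* consists of a set $U$ of $j$ cells and a value $\varepsilon_i\in\{s_l\}$ for each $i\in U$. The other $\varepsilon_i$ are zero. Let $\operatorname{Av}_j$ denote the average in which $U$ is uniformly distributed and its $\varepsilon_i$ are independent with law $\pi$. For the corresponding densities (4.8) put

$$v_j(\theta)=\frac\lambda n\operatorname{Av}_j\|G_f\|^2,\qquad b_j(\theta)=\operatorname{Av}_j\|B_f\|^2.$$

There are finitely many configurations of order at most $k$, and their densities lie in $\mathcal F_r(k,S)$. So there are sets $E_n$ with $P(E_n)\to1$ on which $v_j+b_j\le\rho_n$ for $0\le j\le k$. On $E_n$, every probability vector $(\omega_0,\dots,\omega_k)$ therefore satisfies

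$$\rho_n\ge\sum_{j=1}^k(\omega_{j-1}v_{j-1}+\omega_jb_j).\tag{4.13}$$

A configuration of order $j$ with one marked cell $i\in U$ arises by adding the cell $i$ to a configuration of order $j-1$. Since $\binom N{j-1}/\binom Nj\ge j/N$,

$$b_j\ge\operatorname{Av}_j\sum_{i\in U}\|1_{I_i}B_f\|^2\ge\frac jN\operatorname{Av}_{j-1}\sum_{i\notin U}\sum_l\pi_l\|1_{I_i}B_{f+s_l\psi_i}\|^2.$$

Apply (4.12) to $q(s)=1_{I_i}B_{f+s\psi_i}$, and write $u_{f,i}=(\bar\iota/t)1_{I_i}B_f$. The $j$th term of (4.13) is then at least

$$\operatorname{Av}_{j-1}\sum_{i\notin U}\Big\{\frac{\omega_{j-1}\lambda}n\|G_f^{(i)}\|^2+\frac{j\omega_jt^2}N\|\psi_i-G_f^{(i)}\psi_i-u_{f,i}\|^2\Big\}.$$

For $i\notin U$, neither $G_f^{(i)}$ nor $u_{f,i}$ depends on $\theta_i$. Integrate (4.13) over $E_n$ and apply Lemma 4.1 to each of the $N-j+1$ cells outside $U$, which have length $\ell/N$. Multiplying by $n^\gamma$ and letting $n\to\infty$ gives

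$$\rho\ge c(\eta)\Big(1-\frac kN\Big)t^{1/r}\sum_{j=1}^k\omega_{j-1}^\gamma(j\omega_j)^{1-\gamma}.$$

Let $N\to\infty$ and $\eta\to0$, and maximize over $\omega$. This proves the lower bound.

Hölder's inequality gives $\xi_{r,k}\le k^{1-\gamma}$. The uniform distribution on $\{k-L,\dots,k\}$, with $L=\lfloor\sqrt k\rfloor$, gives $\xi_{r,k}\ge(k-L)^{1-\gamma}L/(L+1)$. Hence $\xi_{r,k}/k^{1/(2r)}\to1$.

For $r=1$, the substitution $y_j=\sqrt{\omega_j}$ shows that $2\xi_{1,k}$ is the maximum of $2\sum_j\sqrt j\,y_{j-1}y_j$ on the unit sphere. This is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt k$. The characteristic polynomials of these matrices satisfy the Hermite recurrence $\mathrm{He}_{j+1}(x)=x\,\mathrm{He}_j(x)-j\,\mathrm{He}_{j-1}(x)$, with $\mathrm{He}_0=1$ and $\mathrm{He}_1=x$. This proves the last assertion. ∎
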